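# Primal separation for integral polytopes of small lattice diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenbrand, Rinaldi and Ventura proved that primal separation and linear optimization are polynomial time equivalent for 0/1 polytopes. We extend this theorem to all lattice-free polytopes, that is, to integral polytopes whose only integral points are their vertices. The coordinates are encoded in binary and may be exponentially large. We assume that one vertex and a bound on the coordinates are known.

More generally, optimization, separation, augmentation, and primal separation at integral points are polynomial time equivalent whenever the number of collinear integral points of the polytope is polynomially bounded. If integral points can be tested for feasibility, then primal separation is needed only at vertices, and it suffices that the polytope contains no superpolynomial dilate of a lattice triangle. The reduction is deterministic, moves along edges, and does not compute lattice widths.

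## 1. Introduction

By the ellipsoid method, a linear function can be optimized over a rational polytope in polynomial time exactly when violated inequalities can be found in polynomial time [15]. A primal cutting plane algorithm asks for less. It holds an integral point $x$ of an integral polytope $P$ and, given a point $x^*$, looks only for violated inequalities that are tight at $x$. This task is called *primal separation*. It reduces to standard separation [19], and one would like to know for which polytopes the converse holds.

Eisenbrand, Rinaldi and Ventura [12] proved the converse for 0/1 polytopes. They fix variables one at a time and appeal to the equivalence of 0/1 augmentation and optimization [14, 23]. Schulz [21] later enlarged the list of equivalent 0/1 problems to fifteen.

The related results for general integer variables either use a stronger oracle or depend on the range of the coordinates. Schulz and Weismantel [22] reduce optimization to *directed* augmentation. Del Pia and Michini [10] and Black [5] optimize over integral polytopes in $[0,k]^n$ along edge paths of length polynomial in $n$ and $k$. Chubanov [8] uses an optimality test to construct a path whose length is at most the sum, over all coordinates, of the number of values that the coordinate takes. These bounds can be exponential when the coordinates are encoded in binary.

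Every integral point of a 0/1 polytope is a vertex. Following Deza and Onn [11], we call an integral polytope with this property *lattice-free*. We show that this property alone implies the equivalence. More generally, the *lattice diameter* $\ell(P)$ is the largest number of collinear integral points of $P$, minus one; see [2]. It is at most 1 for lattice-free polytopes and at most $k$ for polytopes in $[0,k]^n$, and it is invariant under unimodular maps.

Throughout the paper, each polytope comes with one vertex and a bound on its coordinates. Our main result is the following.

**Theorem 1.** *For every family of integral polytopes of polynomially bounded lattice diameter, and in particular for every family of lattice-free polytopes, primal separation at integral points and optimization are polynomial time equivalent.*

Standard separation and augmentation are then equivalent to both problems as well. Without a feasibility test, an oracle reduction cannot avoid a dependence on $\ell(P)$; see Proposition 1. With such a test, a smaller parameter suffices. Let $\tau(P)$ be the largest integer $t$ such that $P$ contains an integral translate of the $t$-fold dilate of a lattice triangle.

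**Theorem 2.** *Consider a family of integral polytopes for which $\tau(P)$ is polynomially bounded and membership of integral points in $P$ can be decided in polynomial time. Then primal separation at vertices and optimization are polynomial time equivalent.*

The closest geometric result is the $O(n^3)$ bound of Deza and Onn [11] on the graph diameter of lattice-free polytopes. It rests on the flatness theorem, which provides a direction of small lattice width for each face. This does not give a polynomial algorithm, since lattice width is NP-hard to compute [24] and no polynomial time approximation within a polynomial factor is known.

Our algorithm walks along edges until it either reaches an optimum or meets a very short edge. It stores short edges in a chain of subspaces. Shortness is measured against convex regions attached to the initial vertex, and these regions grow with the subspaces. Hence an edge that was short once remains short, and the chain is corrected at most $n^2$ times.

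Several ingredients are known. Optimization over the tangent cone is taken from [12]. The pivot is the parametric step of Gass and Saaty [13], which Black [5] applies along a chain of faces. Scaling an auxiliary term of the objective follows [22]; see also [9]. Changing the norm after an unsuccessful walk appears in Kelner and Spielman [16]. We also use the exchange argument of Lenstra's rounding procedure [17], known too from barycentric spanners [3], and Babai's nearest plane rounding [4]. We do not optimize the polynomials involved. Inside a small cube, the paths of [5, 8, 10] satisfy much better bounds than ours.

## 2. Preliminaries and notation

A polytope is *integral* if its vertices are integral. We consider families of nonempty integral polytopes $P\subseteq\mathbb R^n$. The encoding of $P$ is arbitrary, except that it provides an *initial vertex* $\bar x$ and an integer $U\ge1$ with $P\subseteq[-U,U]^n$. The *size* of an object is its binary encoding length, and "polynomial" refers to the size of the input. Our reductions use only $n$, $U$, $\bar x$ and oracles for $P$ itself. As usual, oracle answers have polynomial size.

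In formulas, $\ell(P)$ is the largest integer $t\geq 0$ with $u,u+tz\in P$ for some integral $u$ and some integral $z\ne0$. Likewise, $\tau(P)$ is the largest integer $t$ with $u,u+tz_1,u+tz_2\in P$ for integral $u$ and linearly independent integral $z_1,z_2$. We put $\tau(P)=0$ if $\dim P\le1$. Thus $\tau(P)\le\ell(P)\le2U$.

An *edge vector* is the difference of two adjacent vertices. An integral vector is *primitive* if its entries have greatest common divisor 1. A point *maximizes* $d$ if it maximizes $d^Ty$ over $y\in P$. The *tangent cone* at $x\in P$ is $C(x)=\operatorname{cone}(P-x)$. Its polar $C(x)^\circ$ consists of the vectors that $x$ maximizes. Subspaces are given by rational bases.

Facet complexity and vertex complexity of rational polyhedra are polynomially related [20, Theorem 10.2]. In particular, $P$, $C(x)$ and $C(x)^\circ$, for integral $x$, are described by inequalities of polynomial size.

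We also need the Minkowski–Radon inclusion [7]: an $m$-dimensional convex body $B$ with centroid $s$ satisfies $s-B\subseteq m(B-s)$. For $m\le n$ this gives

$$B-B\subseteq(n+1)(B-s).\tag{1}$$

## 3. The four problems and their known relations

The following problems are those of [12], stated for integral polytopes. Each of them receives the encoding of $P$, and hence the initial vertex.

> **OPTIMIZATION (OPT)**
> For $c\in\mathbb Z^n$, compute a vertex that maximizes $c$.

> **SEPARATION (SEP)**
> For $x^*\in\mathbb Q^n$, compute a valid inequality for $P$ that $x^*$ violates, or report that there is none.

> **AUGMENTATION (AUG)**
> For $x\in P\cap\mathbb Z^n$ and $c\in\mathbb Z^n$, compute $y\in P\cap\mathbb Z^n$ with $c^Ty>c^Tx$, or report that there is none.

> **PRIMAL SEPARATION (PSEP)**
> For $x\in P\cap\mathbb Z^n$ and $x^*\in\mathbb Q^n$, compute a valid inequality for $P$ that is tight at $x$ and violated by $x^*$, or report that there is none.

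We use the equivalence of separation and optimization in the following form [15, Theorem 6.4.9 and Section 6.5].

**Theorem 3.** *For rational polyhedra in $\mathbb R^n$ described by inequalities of size at most a given number $\varphi$, separation and linear optimization reduce to each other in time polynomial in $n$, $\varphi$ and the size of the query. Optimization includes finding a point of a nonempty polyhedron and an optimal vertex of a nonempty polytope.*

Thus SEP and OPT are equivalent. An algorithm for OPT clearly solves AUG. The next implication is a standard polarity argument, familiar from inverse optimization [1].

**Theorem 4.** *PSEP at a point $x$ reduces in polynomial time to AUG at the same point.*

*Proof.* Given a rational vector $\theta$, call AUG with a positive integral multiple of $\theta$. Either $\theta\in C(x)^\circ$, or we obtain a point $y$ such that the inequality $\theta^T(y-x)\le0$, which is valid for $C(x)^\circ$, is violated. By Theorem 3 we can therefore maximize $\theta^T(x^*-x)$ over $\theta\in C(x)^\circ\cap[-1,1]^n$. The maximum is positive exactly when the inequality sought by PSEP exists. In that case an optimal $\theta$ provides it. □

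It remains to reduce OPT to PSEP.

## 4. Reducing optimization to primal separation

We first show how to move along an edge. Next we give a procedure that finds an optimum or a short edge. We then apply it along a chain of subspaces and bound the number of short edges that can occur.

### 4.1. Moving along an edge

Finding the far end of an edge is the only task for which primal separation at vertices may not suffice, so we treat it separately.

> **EDGE STEP (STEP)**
> For a vertex $x$ and the primitive direction $z$ of an edge leaving $x$, compute the other end of this edge.

**Lemma 1.** *STEP can be solved with at most $\ell(P)$ calls to PSEP. It can also be solved with $O(\log 2U)$ membership tests for integral points.*

*Proof.* The other end is $y=x+t^*z$ for an integer $t^*$ with $1\le t^*\le\ell(P)$. For $t=1,2,\dots$ call PSEP at $x+tz$ with $x^*=x+(t+1)z$. If $t<t^*$, then $x^*\in P$ and no inequality is returned. If $t=t^*$, an inequality is returned, because a valid inequality defining the face $\{y\}$ is strict at $x$ and hence violated by $y+z$. With membership tests, $t^*$ is found by binary search. □

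Until Theorem 5 is proved, running times refer to a machine with oracles for STEP and for PSEP at vertices.

Let $W$ be a subspace. A vertex $x$ is *$W$-optimal for $d$* if it maximizes some vector in $d+W^\perp$. This property is unchanged if $d$ is scaled by a positive number or shifted by a vector of $W^\perp$. For $W=\mathbb R^n$ it means that $x$ maximizes $d$.

**Lemma 2.** *Let the vertex $x$ be $W$-optimal for $d\in\mathbb Q^n$. In polynomial time one can either establish that $x$ maximizes $d$, or find an adjacent vertex $y$ that is $W$-optimal for $d$ and satisfies $d^Ty>d^Tx$ and $y-x\notin W$.*

*Proof.* Put $C=C(x)$. PSEP at $x$ with $x^*=x+v$ is a separation oracle for $v$ and $C$. Maximizing $\theta^Tv$ over $C\cap[-1,1]^n$ then gives a separation oracle for $\theta$ and $C^\circ$. So all linear programs below can be solved by Theorem 3.

Find $\theta_0\in C^\circ\cap(d+W^\perp)$, and then the largest $\lambda\in[0,1]$ with
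$$\theta:=(1-\lambda)\theta_0+\lambda d\in C^\circ .$$
If $\lambda=1$, then $x$ maximizes $d$. Otherwise $\theta+\varepsilon(d-\theta)\notin C^\circ$ for all small $\varepsilon>0$. Since $C$ is pointed and has finitely many extreme rays, one of them is spanned by a vector $v$ with $\theta^Tv=0$ and $d^Tv>0$.

The cone $C^\circ$ is full-dimensional, so we can find $h$ with $h\pm e_j\in C^\circ$ for all unit vectors $e_j$. Then $h^Tv<0$ on $C\setminus\{0\}$. The vertices of the polytope
$$\{v\in C \mid \theta^Tv=0,\ h^Tv=-1\}$$
span the extreme rays of $C$ orthogonal to $\theta$. Compute a vertex of it with largest $d^Tv$, scale it to a primitive vector, and call STEP to obtain $y$.

We have $d^Ty>d^Tx$, and $y$ maximizes $\theta\in d+W^\perp$. Finally, $y-x\in W$ would imply $d^T(y-x)=\theta^T(y-x)=0$, which is false. □

### 4.2. Finding an optimum or a short edge

We add a small convex quadratic function to the objective. Every pivot then gains an amount proportional to the squared length of its edge.

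**Lemma 3.** *Let the vertex $x^0$ be $W$-optimal for $d\in\mathbb Q^n$. Let $\gamma>0$ and $0<\delta\le1$ be rational, suppose that $d^T(y-x^0)\le\gamma$ for all $y\in P$, and put*
$$Q=\{y\in P\mid d^T(y-x^0)\ge-2\gamma\}.$$
*In time $\delta^{-2}$ times a polynomial, one can find either a vertex that maximizes $d$, or an edge vector $g\notin W$ with $g\in W+\delta(Q-Q)$.*

*Proof.* Scale $d$ so that $\gamma=1$.

A *frame* is a list $b_1,\dots,b_s$ of vectors that are linearly independent modulo $W$, each of the form $p-x^0$ with $p$ a vertex of $Q$. We begin with the empty frame. Given a frame, let $S=W+\operatorname{span}(b_1,\dots,b_s)$. Let $f:\mathbb R^n\to\mathbb R^s$ be the linear map that sends $b_j$ to the $j$-th unit vector and vanishes on $W$ and on $S^\perp$. Put
$$q(y)=\|f(y-x^0)\|_2^2 .$$
Then $\nabla q(x)^Tv=2f(x-x^0)^Tf(v)$, so $\nabla q(x)\in W^\perp$. Call a point $y$ *covered* if $y-x^0\in S$ and $\|f(y-x^0)\|_\infty\le2$. Covered points $x,y$ satisfy

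$$0\le q(y)\le4n,\qquad|\nabla q(x)^T(y-x)|\le16n.\tag{2}$$

An *attempt* starts with $x=x^0$ and $\mu=1/(16n)$ and repeats the following steps.

1. Apply Lemma 2 to $x$ and $d'=d+\mu\nabla q(x)$. If it returns a vertex $y$, go to Step 2. Otherwise use Lemma 2 to test whether $x$ maximizes $d$. If so, return $x$. If not, halve $\mu$ and repeat Step 1.
2. Let $p$ be the point of $[x,y]\cap Q$ farthest from $x$. If $p$ is covered, go to Step 3. Otherwise change the frame and start a new attempt. If $p-x^0\notin S$, the change appends $p-x^0$. If $p-x^0\in S$, it replaces by $p-x^0$ some $b_j$ with $|f_j(p-x^0)|>2$.
3. If $\|f(y-x)\|_\infty\le\delta/n$, return $g=y-x$. Otherwise set $x:=y$ and go to Step 1.

*Correctness.* Define
$$\Psi_\mu(x)=d^T(x-x^0)+\mu\,(q(x)-4n).$$
We claim that the following invariant holds.

> The vertex $x$ is covered, it is $W$-optimal for $d$, and $\Psi_\mu(x)\ge-1/4$.

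It holds at the start. By (2), halving $\mu$ preserves it. Again by (2), it implies $d^T(x-x^0)\ge-1/4$, so $x$ satisfies the inequality defining $Q$ strictly. Hence $p$ is either $y$ or the point where the edge $[x,y]$ crosses the hyperplane of this inequality. In both cases $p$ is a vertex of $Q$.

Suppose $p\ne y$. Then $d^T(p-x)\le-2+1/4<-1$, whereas $d'^T(p-x)>0$. Consequently
$$\mu\nabla q(x)^T(p-x)>1\ge16n\mu,$$
and by (2) the point $p$ is not covered. Thus Step 3 is reached only if $p=y$ and $y$ is covered. A move from $x$ to $y$ in Step 3 gives

$$\Psi_\mu(y)-\Psi_\mu(x)=d'^T(y-x)+\mu\|f(y-x)\|_2^2>\mu\delta^2/n^2.\tag{3}$$

Together with Lemma 2 this proves the invariant.

If Step 3 returns $g$, then $g\notin W$ by Lemma 2. Moreover $g\in S$, so $g-\sum_jf_j(g)b_j\in W$. The vectors $b_j$ lie in the symmetric convex set $Q-Q$, and $\sum_j|f_j(g)|\le\delta$. Hence $g\in W+\delta(Q-Q)$.

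*Running time.* The vertices of $Q$ have polynomial size, and therefore so has every frame and its map $f$.

A *phase* is a maximal part of an attempt with constant $\mu$. In the first phase $\Psi_\mu$ lies between $-1/4$ and $1$, so it rises by at most $5/4=20n\mu$. A later phase with parameter $\mu$ starts at a vertex $x'$ that maximizes $d+2\mu\nabla q(x')$. By (2), every covered vertex $y$ satisfies $d^T(y-x')\le32n\mu$, so $\Psi_\mu$ rises by at most $36n\mu$. By (3), each phase has at most $36n^3/\delta^2$ moves.

Let $D$ be the least common denominator of the entries of $d$. When $\mu$ is halved, $x$ maximizes $d'$ and some vertex $y$ has $d^T(y-x)\ge1/D$. Hence $\mu\nabla q(x)^T(x-y)\ge1/D$. Both $D$ and $\nabla q(x)^T(x-y)$ have polynomial size, so an attempt has polynomially many phases.

Finally, consider the parallelepiped spanned by the orthogonal projections of the $b_j$ onto $W^\perp$. Its squared $s$-dimensional volume is a positive rational number of polynomial size. A replacement more than doubles the volume, and a vector is appended at most $n$ times. So there are polynomially many attempts. □

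### 4.3. Passing to a larger subspace

From now on we translate $P$ so that $\bar x=0$. It is convenient to enlarge $P$ slightly. Put
$$\eta=\frac1{2\,n!\,(2U)^n},\qquad K=P+[-\eta,\eta]^n .$$
The origin is an interior point of $K$, and

$$K\cap\mathbb Z^n=P\cap\mathbb Z^n.\tag{4}$$

Indeed, $P$ is described by supporting inequalities whose normals are each orthogonal to $n-1$ linearly independent vectors taken from the vertex differences and the unit vectors. By Cramer's rule these normals can be chosen integral with 1-norm at most $n!(2U)^n$. The right-hand sides are then integers. A point of $K$ violates such an inequality by at most $1/2$, which proves (4).

Set
$$\alpha=2n+2,\qquad M=6\alpha^2+18\alpha+11 .$$
For a subspace $W$ define
$$N(W)=\{b\in W^\perp\mid b^Tu\le1\text{ for all }u\in K\},$$
$$R(W)=\{y\in P\mid b^Ty\ge-M\text{ for all }b\in N(W)\}.$$
The set $N(W)$ is a polytope of full dimension in $W^\perp$. The set $R(W)$ is convex and contains $0$. It is the region against which we measure edges, and it grows with $W$:

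$$W'\subseteq W\quad\Longrightarrow\quad N(W)\subseteq N(W')\ \text{ and }\ R(W')\subseteq R(W).\tag{5}$$

A *center* of $W$ is a vector $a\in N(W)$ such that

$$b^Ty\ge(\alpha+1)\,a^Ty-\alpha\qquad\text{for all }b\in N(W),\ y\in P.\tag{6}$$

A vertex $x$ is *good for $(W,c)$* if it is $W$-optimal for $c$ and $b^Tx\ge-(2\alpha+1)$ for all $b\in N(W)$. Two cases are immediate. If $c\in W^\perp$, then the vertex $0$ is good for $(W,c)$, since it maximizes the zero vector. A vertex that is good for $(\mathbb R^n,c)$ maximizes $c$.

**Lemma 4.** *Let $W'\subseteq W$ be subspaces, $c\in\mathbb Q^n$, and $0<\delta\le1$ rational. Suppose we are given a rational center $a$ of $W$ and a vertex $x^0$ that is good for $(W',c)$. In time $\delta^{-2}$ times a polynomial, one can find either a vertex that is good for $(W,c)$, or an edge vector $g\notin W'$ with*
$$g\in W'+\delta\,(R(W)-R(W)).$$

*Proof.* Using $U$, scale $c$ so that $|c^Ty|\le1$ on $P$, and put $d=c+a$. By (5) we have $a\in N(W')$. Hence $x^0$ is $W'$-optimal for $d$, and $d^Tx^0\ge-(2\alpha+2)$. Also $d^Ty\le2$ on $P$. We can therefore apply Lemma 3 to $W'$, $d$ and $x^0$ with $\gamma=2\alpha+4$.

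Every point $y$ of the set $Q$ in that lemma satisfies
$$a^Ty\ge d^Tx^0-2\gamma-1\ge-(6\alpha+11).$$
By (6), $b^Ty\ge-(\alpha+1)(6\alpha+11)-\alpha=-M$ for all $b\in N(W)$. Thus $Q\subseteq R(W)$, and an edge vector returned by Lemma 3 is as required.

Suppose instead that Lemma 3 returns a vertex $x$ that maximizes $d$. Since $a\in W^\perp$, this vertex is $W$-optimal for $c$. As $0\in P$, we have $d^Tx\ge0$ and so $a^Tx\ge-1$. By (6), $x$ is good for $(W,c)$. □

The next lemma supplies centers and a first good vertex.

**Lemma 5.** *Let $W$ be a subspace, and suppose we have an oracle that returns a maximizing vertex of $P$ for every rational vector in $W^\perp$.*

*(a) A center of $W$ can be computed in polynomial time. Its size is polynomial in $n$, $\log U$ and the size of the given basis of $W$.*

*(b) If $\dim W\le1$, then for every $c\in\mathbb Q^n$ a vertex that is good for $(W,c)$ can be computed in polynomial time.*

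*Proof.* (a) Let $m=\dim W^\perp$. If $m=0$, take $a=0$. So let $m\ge1$.

Within $W^\perp$, the polytope $N(W)$ is described by the inequalities $b^Tu\le1$, where $u$ is the sum of a vertex of $P$ and a vector in $\{-\eta,\eta\}^n$. For $b\in W^\perp$, one oracle call finds such a $u$ with largest $b^Tu$. A vector $b\notin W^\perp$ is separated by a basis vector of $W$. By Theorem 3 we can thus optimize over $N(W)$.

First find affinely independent vertices $v_0,\dots,v_m$ of $N(W)$. To extend an incomplete list, maximize and minimize a nonzero vector of $W^\perp$ that is orthogonal to the differences of the vertices already found.

Let $\lambda_0,\dots,\lambda_m$ be the barycentric coordinates on $W^\perp$ with respect to these vertices. Maximize and minimize each $\lambda_j$ over $N(W)$. If a vertex $v$ with $|\lambda_j(v)|>2$ is found, replace $v_j$ by $v$ and repeat. Each replacement more than doubles the volume of the simplex, and the squared volume is a positive rational number of polynomial size. After polynomially many replacements, $|\lambda_j|\le2$ holds on $N(W)$ for all $j$.

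Let $a$ be the average of $v_0,\dots,v_m$. Its size is bounded as claimed. For $b\in N(W)$, each barycentric coordinate of $a'=a+(a-b)/\alpha$ is at least $1/(m+1)-2/\alpha\ge0$. So $a'\in N(W)$, and the inequality $a'^Ty\le1$ for $y\in P$ is (6).

(b) Let $a$ be a center and let $u_1,\dots,u_m$ be an integral basis of $W^\perp$. Put $\theta=a+\sum_j\varepsilon^ju_j$. Since the vertices of $P$ are integral and bounded by $2U$, we can choose $\varepsilon>0$ of polynomial size such that the maximizers of $\theta$ are the lexicographic maximizers of $(a,u_1,\dots,u_m)$. They form a face $F$ on which every $u_j$ is constant. Thus $F$ is a vertex or an edge parallel to $W$.

The oracle yields a vertex $x'$ of $F$. If $W$ is spanned by a primitive vector $w$, then $F$ is an edge exactly when $w$ or $-w$ lies in $C(x')$. Two calls to PSEP decide this, and STEP finds the other end.

Let $x$ be a vertex of $F$ with largest $c^Tx$. For large $T$ it maximizes $c+T\theta$, so it is $W$-optimal for $c$. It also maximizes $a$, whence $a^Tx\ge0$. By (6) it is good for $(W,c)$. □

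### 4.4. Short edges produce a large triangle

For an integer $k\ge1$ put

$$\delta=\frac1{2n(n+1)(M+1)k}.\tag{7}$$

A subspace $W$ is *fine for* a convex set $R$ if it has a basis $g_1,\dots,g_m$ of edge vectors with
$$g_j\in\operatorname{span}(g_1,\dots,g_{j-1})+\delta(R-R)\qquad(j=1,\dots,m).$$
The zero subspace is fine for every $R$.

**Lemma 6.** *If $\dim W\ge2$ and $W$ is fine for $R(W)$, then $\tau(P)\ge k$.*

*Proof.* Write $R=R(W)$ and $B=\frac1k(K\cap W)$. The set $B$ is a convex body of full dimension in $W$. Let $s$ be its centroid. We first show that

$$(R-R)\cap W\subseteq(M+1)k\,(B-B).\tag{8}$$

Let $y,y'\in R$ with $y-y'\in W$. The set $N(W)$ is the polar of the closed convex set $K+W$, which contains $0$. Since $b^T(-y'/M)\le1$ for all $b\in N(W)$, the bipolar theorem gives $-y'/M\in K+W$. So there is $p\in K$ with $y'+Mp\in W$, and then also $y+Mp\in W$. By convexity both points lie in $(M+1)K$. Their difference is $y-y'$, which proves (8).

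Next choose $r_j\in\delta(R-R)$ with $g_j-r_j\in\operatorname{span}(g_1,\dots,g_{j-1})$. For each $j$, the vectors $r_1,\dots,r_j$ span the same subspace as $g_1,\dots,g_j$. Let $w\in W$. By subtracting suitable integer multiples of $g_m,g_{m-1},\dots,g_1$ from $w$, in this order, we find $z\in W\cap\mathbb Z^n$ with $z-w=\sum_jt_jr_j$ and $|t_j|\le1/2$ for all $j$. From (8), (1) and (7) we obtain
$$z-w\in\frac{n\delta}2\big((R-R)\cap W\big)\subseteq\frac14(B-s).$$
Taking $w=(3u+s)/4$, we see that for every $u\in B$ the set $\frac34u+\frac14B\subseteq B$ contains an integral point.

Let $\phi$ be a nonzero linear function on $W$, and choose $u\in B$ with $|\phi(u)|$ largest. Every $z\in\frac34u+\frac14B$ has $|\phi(z)|\ge\frac12|\phi(u)|>0$. So $\phi$ does not vanish on $B\cap\mathbb Z^n$. Hence $B\cap\mathbb Z^n$ spans $W$ and contains linearly independent vectors $z_1,z_2$. The integral points $0,kz_1,kz_2$ lie in $K$, and by (4) they lie in $P$. □

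### 4.5. The reduction

**Theorem 5.** *With oracles for STEP and for PSEP at vertices, OPT can be solved deterministically in time $(\tau(P)+1)^2$ times a polynomial. The value $\tau(P)$ need not be known. Within the same time one obtains an edge path from the initial vertex to an optimal vertex.*

*Proof.* Fix $k\ge1$ and let $\delta$ be as in (7). We describe an algorithm that either solves OPT or establishes $\tau(P)\ge k$. It keeps a chain of subspaces
$$\mathbb R^n=W_0\supseteq W_1\supseteq\dots\supseteq W_n,$$
initially with $W_1=\dots=W_n=\{0\}$, and maintains the following invariant.

> For $0\le i<n$, the subspace $W_{i+1}$ is fine for $R(W_i)$, and a basis witnessing this is stored.

The algorithm proceeds in rounds. If $W_{i+1}=W_i$ and $\dim W_i\ge2$ for some $i$, then $\tau(P)\ge k$ by Lemma 6, and we stop. Otherwise there is a least index $r$ with $\dim W_r\le1$, and the round consists of two parts.

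*Computing centers.* For $j=0,1,\dots,r$, in this order, compute a center $a_j$ of $W_j$ by Lemma 5(a). The oracle needed there is implemented as follows. If $b\in W_j^\perp$, then the vertex $0$ is good for $(W_j,b)$. Apply Lemma 4 to the pairs $W_{i+1}\subseteq W_i$ for $i=j-1,\dots,0$, using the centers $a_i$ already stored. Unless an edge vector is returned, this yields a vertex that is good for $(\mathbb R^n,b)$ and hence maximizes $b$.

*Maximizing $c$.* With the same oracle, Lemma 5(b) gives a vertex that is good for $(W_r,c)$. Apply Lemma 4 for $i=r-1,\dots,0$ and output the resulting vertex. It maximizes $c$.

Suppose that some application of Lemma 4, in either part, returns an edge vector
$$g\in W_{i+1}+\delta\,(R(W_i)-R(W_i)),\qquad g\notin W_{i+1}.$$
We then abandon the round, replace $W_h$ by $W_h+\operatorname{span}(g)$ for $1\le h\le i+1$, and begin a new round.

The new subspaces are still nested. To verify the invariant, let $1\le h\le i+1$. Before the update we have $W_{i+1}\subseteq W_h$ and, by (5), $R(W_i)\subseteq R(W_{h-1})$. Hence
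$$g\in W_h+\delta\,(R(W_{h-1})-R(W_{h-1})).$$
If $g\notin W_h$, we may therefore append $g$ to the stored basis of $W_h$. By (5) the update can only enlarge the regions $R(W_0),\dots,R(W_{n-1})$. So all stored bases, including those of the unchanged subspaces, satisfy the invariant afterwards.

Each abandoned round increases $\sum_{h\ge1}\dim W_h$, so there are at most $n^2+1$ rounds. The stored bases consist of edge vectors. By Lemma 5(a), all centers thus have size bounded by one polynomial in $n$ and $\log U$. Until a round is abandoned, the algorithms of Lemma 5 receive correct oracle answers, so their time bounds apply. Each of their oracle calls costs at most $n$ applications of Lemma 4. Hence the total time is $\delta^{-2}$ times a polynomial, which is $k^2$ times a polynomial.

Run this algorithm afresh for $k=1,2,4,\dots$ until it outputs a vertex. This happens at the latest for the first $k>\tau(P)$, which gives the time bound. Every vertex met is reached from the initial vertex by a sequence of calls to STEP. Recording these calls yields the path. □

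The path need not increase $c^Tx$ at every step. This cannot be avoided, because Black [6] constructed integral polytopes in $[0,3]^n$ of exponential monotone diameter.

We can now close the cycle of implications from Section 3. The following statement contains Theorems 1 and 2.

**Theorem 6.** *For a family of integral polytopes, the problems OPT, SEP, AUG and PSEP are polynomial time equivalent under either of the following assumptions.*

*(a) The lattice diameter $\ell(P)$ is polynomially bounded.*

*(b) The number $\tau(P)$ is polynomially bounded, and membership of integral points can be decided in polynomial time.*

*In case (b) the equivalence also holds when AUG and PSEP are restricted to vertices.*

*Proof.* Recall that $\tau(P)\le\ell(P)$. Under either assumption, Lemma 1 and Theorem 5 reduce OPT to PSEP in polynomial time. In case (b) they call PSEP only at vertices. The other reductions were given in Section 3. □

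## 5. Consequences for classes of integral polytopes

### 5.1. Lattice-free polytopes

Of three collinear points of a polytope, the middle one is not a vertex. So a lattice-free polytope has $\ell(P)\le1$. Any of its integral points can serve as the initial vertex, exactly as in the 0/1 case.

**Corollary 1.** *For lattice-free polytopes, OPT, SEP, AUG and PSEP are polynomial time equivalent. Given an oracle for any of them, an edge path from a given vertex to an optimal vertex can be computed in polynomial time.*

This applies, for instance, to Delaunay polytopes. These are the convex hulls of the integral points on an ellipsoid with no integral point in its interior. The ellipsoid need not be known.

An affine change of coordinates does not in general bring a lattice-free polytope into the range where the bounds of [5, 8, 10] are polynomial. For $u\in\{0,1\}^m$ with $m\ge2$, put $\beta(u)=\sum_i2^{i-1}u_i$, and consider the full-dimensional polytope
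$$P_m=\operatorname{conv}\{(u,\beta(u)^2)\mid u\in\{0,1\}^m\}\subseteq\mathbb R^{m+1}.$$
Its coordinates have $O(m)$ bits. It is lattice-free, because each of its integral points projects to a vertex of the cube, and only one point of $P_m$ lies over such a vertex.

Every injective affine map has a component that depends on the last coordinate. Up to scaling and a constant, its values on the vertices are $\psi(u)=\beta(u)^2+v^Tu$ for some $v\in\mathbb R^m$. For $u_1=0$, the differences
$$\psi(u+e_1)-\psi(u)=2\beta(u)+1+v_1$$
take $2^{m-1}$ distinct values. So this component takes at least $2^{(m-1)/2}$ values on the vertices.

### 5.2. Families closed under subpolytopes

Call a family *hereditary* if it contains every nonempty integral polytope that lies inside one of its members. The 0/1 polytopes and the lattice-free polytopes form hereditary families. The next observation shows that, for hereditary families, the hypothesis of Theorem 1 is necessary for an oracle reduction. It relies on the absence of a feasibility test.

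**Proposition 1.** *Let $P\subseteq[-U,U]^n$ be an integral polytope. Suppose a deterministic algorithm solves OPT for every nonempty integral polytope in $P$, using only $n$, $U$, $c$, the initial vertex and a PSEP oracle. Then it makes at least $\ell(P)$ oracle calls on one of these polytopes.*

*Proof.* Let $\ell=\ell(P)$, and choose an integral $u$ and a primitive $z$ with $u,u+\ell z\in P$. Put $S_j=[u,u+jz]$. Run the algorithm on $S_\ell$ with initial vertex $u$ and $c=z$. Suppose that for some $0\le j<\ell$ it never calls PSEP at $u+jz$.

At the points $u+tz$ with $0\le t<j$, the polytopes $S_j$ and $S_\ell$ have the same tangent cones, so the same oracle answers are correct for both. With these answers, the run on $S_j$ either calls the oracle at a point outside $S_j$, which is not allowed, or outputs $u+\ell z\notin S_j$. This is a contradiction. □

With a feasibility test, long segments are harmless. For example, an integral polytope in $[0,k]^{n-1}\times\mathbb R$ has $\tau(P)\le k$, however large its lattice diameter is.

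There is also a combinatorial criterion. Let $\Delta(P)$ be the largest graph diameter of an integral polytope contained in $P$. Naddef's theorem [18] gives $\Delta(P)\le n$ for 0/1 polytopes.

**Proposition 2.** *Every integral polytope satisfies $\tau(P)<(2\Delta(P)+2)^2$.*

*Proof.* We may assume $t=\tau(P)\ge1$. Let $u,u+tz_1,u+tz_2\in P$ be as in the definition of $\tau$, and put $m=\lfloor\sqrt t\rfloor$. For $0\le i<m$ we have $i+i^2\le t$, so $u+iz_1+i^2z_2\in P$. These $m$ points lie on a parabola, and their convex hull has graph diameter $\lfloor m/2\rfloor$. Hence $m\le2\Delta(P)+1$, and the claim follows from $t<(m+1)^2$. □

Combining this with Theorems 5 and 6 gives our last result.

**Corollary 2.** *Consider a hereditary family of integral polytopes whose graph diameters are bounded by a polynomial in $n$ and the logarithm of the largest absolute coordinate. Suppose that membership of integral points can be decided in polynomial time. Then primal separation at vertices and optimization are polynomial time equivalent, and an oracle for either yields an edge path to an optimal vertex in polynomial time.*

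## References

1. Ahuja, R.K., Orlin, J.B.: Inverse optimization. *Oper. Res.* **49**, 771–783 (2001)
2. Averkov, G., Brose, A.E., De Loera, J.A., Lopez-Campos, G., Torres, A.J.: On lattice diameter segments: algorithms and structure. arXiv:2508.20009
3. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74**, 97–114 (2008)
4. Babai, L.: On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* **6**, 1–13 (1986)
5. Black, A.E.: Small shadows of lattice polytopes. In: *Proc. SODA 2023*, pp. 1669–1679
6. Black, A.E.: Monotone diameters of lattice polytopes. arXiv:2609.08647 (2026)
7. Bonnesen, T., Fenchel, W.: *Theorie der konvexen Körper*. Springer, 1934
8. Chubanov, S.: A generalized simplex method for integer problems given by verification oracles. *SIAM J. Optim.* **31**, 686–701 (2021)
9. Chubanov, S.: A scaling algorithm for optimizing arbitrary functions over vertices of polytopes. *Math. Program.* **190**, 89–102 (2021)
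10. Del Pia, A., Michini, C.: Short simplex paths in lattice polytopes. *Discrete Comput. Geom.* **67**, 503–524 (2022)
11. Deza, M., Onn, S.: Lattice-free polytopes and their diameter. *Discrete Comput. Geom.* **13**, 59–75 (1995)
12. Eisenbrand, F., Rinaldi, G., Ventura, P.: Primal separation for 0/1 polytopes. *Math. Program.* **95**, 475–491 (2003)
13. Gass, S., Saaty, T.: The computational algorithm for the parametric objective function. *Naval Res. Logist. Quart.* **2**, 39–45 (1955)
14. Grötschel, M., Lovász, L.: Combinatorial optimization. In: *Handbook of Combinatorics*, Vol. 2, North-Holland, pp. 1541–1597, 1995
15. Grötschel, M., Lovász, L., Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988
16. Kelner, J.A., Spielman, D.A.: A randomized polynomial-time simplex algorithm for linear programming. In: *Proc. STOC 2006*, pp. 51–60
17. Lenstra, H.W., Jr.: Integer programming with a fixed number of variables. *Math. Oper. Res.* **8**, 538–548 (1983)
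18. Naddef, D.: The Hirsch conjecture is true for (0,1)-polytopes. *Math. Program.* **45**, 109–110 (1989)
19. Padberg, M.W., Grötschel, M.: Polyhedral computations. In: *The Traveling Salesman Problem*, Wiley, pp. 307–360, 1985
20. Schrijver, A.: *Theory of Linear and Integer Programming*. Wiley, 1986
21. Schulz, A.S.: On the relative complexity of 15 problems related to 0/1-integer programming. In: *Research Trends in Combinatorial Optimization*, Springer, pp. 399–428, 2009
22. Schulz, A.S., Weismantel, R.: The complexity of generic primal algorithms for solving general integer programs. *Math. Oper. Res.* **27**, 681–692 (2002)
23. Schulz, A.S., Weismantel, R., Ziegler, G.M.: 0/1-integer programming: optimization and augmentation are equivalent. In: *Proc. ESA '95*, LNCS 979, pp. 473–483, 1995
24. Sebő, A.: An introduction to empty lattice simplices. In: *Proc. IPCO 1999*, LNCS 1610, pp. 400–414
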